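# The Price of State-Like Evolution in Kernel Information State Embeddings

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the requirement that an approximate information state of a partially observed Markov Decision Process (POMDP) be updated recursively. Semiparametric Information State Embedding (SISE) trains a recurrent network to meet this requirement, and reads out predictions as a mixture of $N$ stored laws. We ask what is lost relative to choosing the mixture weights from the entire history. Suppose such unconstrained weights have Kullback–Leibler error $\varepsilon$. We show that (i) if the error is measured on beliefs, or on the future under random actions, then nothing is lost: a recursion on the same $N$ weights, with one convex program per step, has average prediction error at most $\varepsilon$ plus an arbitrarily small term; and (ii) if it is measured on the observable future under all feedback policies, then the error attainable with finite memory is of order $\sqrt{\varepsilon}\log(N/\varepsilon)$, with matching upper and lower bounds. No mixing, observability or filter stability is assumed.**

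## I. Introduction

In a POMDP, an agent applies an action $u_t$ and receives an output $y_{t+1}=(o_{t+1},r_t)$, consisting of an observation and a reward $r_t\in[0,1]$. A policy $\pi$ selects actions from the history $h_t=(u_0,y_1,\dots,u_{t-1},y_t)$. For a discount factor $\gamma\in[0,1)$, the benchmark is

$$J_{opt}=\sup_\pi J(\pi),\qquad J(\pi)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t r_t\Big].\tag{1}$$

An Approximate Information State (AIS), in the form used in [1], [2], is a compression of $h_t$ with two properties. It predicts the next output nearly as well as $h_t$, and it *evolves like a state*: its next value is computed from its current value and $(u_t,y_{t+1})$ alone.

The SISE method of Bhatt, Mao, Koppel and Başar [1] obtains these properties from separate components. Prediction uses a conditional kernel density estimate, which is a convex combination of output laws simulated at $N$ sampled histories. State-like evolution comes from an echo state network, which supplies the weights of that combination. Fitting the network is a non-convex problem, and the guarantee [1, Theorem 4] contains the minimum risk of the network class, which is left unquantified. This suggests a question. *If good weights can be computed from the whole history, can equally good weights be computed recursively?*

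With zero error the answer is classical: the exact law of the future updates recursively [3]. For linear systems, optimal Hankel-norm approximation gives an analogous answer with nonzero error [4]. For nonlinear filters the difficulty is that each compression error is fed back through Bayes' rule.

Boyen and Koller [5] control this feedback under mixing. They also assume that compressing the *approximate* belief adds little to its divergence from the true one. McAllester and Singh [6] derive planning bounds from those assumptions and, without mixing, from a filtering error that grows with time. Recent codebook controllers likewise propagate per-step errors through Bayes' rule [7]. Finite windows work under filter stability [8], or on average for finite hidden Markov models [9], but their size is unrelated to that of a given summary. Closest in method, Liu and Moitra [10] use relative-entropy projections to stop errors from compounding when sampling from low-rank sequence models. Their Pythagorean inequality concerns targets inside the convex set, and they apply it when the model is exact up to a small estimation error.

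We know of no result that bounds the error of a recursive embedding of a general POMDP by the error of the best non-recursive one.

**Main Contributions.** We give such bounds for mixture readouts.

1) We construct a recursion (Algorithm 1) whose cumulative prediction error is at most the cumulative error of the best history-dependent weights, with leading constant one (Theorem 2). No encoder is trained. A version using $L$ simulated samples per step pays an extra $(N-1)/(L+1)$ per step.
2) We deduce a value loss of order $\sqrt\varepsilon\,(1-\gamma)^{-3/2}$ without mixing (Theorem 1). The only hypothesis is that the true beliefs lie near the mixture family.
3) When the summary is only known to predict the observable future under every policy, we show that the price of recursion is $\Theta(\sqrt\varepsilon\log(N/\varepsilon))$ (Algorithm 2 and Theorems 3–4).

## II. Approximate Information States

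The hidden state $s_t$, the actions and the outputs take values in standard Borel spaces. Given $(s_t,u_t)$, the output has density $f(\cdot|s_t,u_t)$ with respect to a fixed $\sigma$-finite measure. The next state is drawn from an arbitrary kernel given $(s_t,u_t,y_{t+1})$.

For a law $q$ of the hidden state, put $f(y|q,u)=\int f(y|s,u)\,q(ds)$, and let $\Psi(q,u,y)$ be its Bayes update. The beliefs satisfy $b_{t+1}=\Psi(b_t,u_t,y_{t+1})$. Where Bayes' rule is undefined we set $\Psi=b_0$. We write $P_q^\pi$ for the law of $(u_0,y_1,u_1,\dots)$ when $s_0\sim q$, and $D$ for the Kullback–Leibler divergence.

**Definition 1.** *(Recursive Embedding)* A recursive embedding is a process $\mathscr I_{t+1}=\mathscr H(\mathscr I_t,u_t,y_{t+1})$, where $\mathscr H$ may use fresh randomness, together with a readout $\hat f(\cdot|\mathscr I,u)$. Its error at time $t$ is

$$\ell_t=D\big(f(\cdot|b_t,u_t)\,\|\,\hat f(\cdot|\mathscr I_t,u_t)\big).\tag{2}$$

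By Pinsker's inequality, the errors in the expected reward and in the observation law (in total variation) are at most $\sqrt{\ell_t/2}$. Like the training loss in [1], our guarantees concern averages. Section IV shows that the worst history cannot be controlled.

### A. Mixture Readouts

Fix laws $q_1,\dots,q_N$ of the hidden state, called *anchors*. For $w$ in the probability simplex $\Delta_N$, let $q_w=\sum_i w_iq_i$. Our embeddings take $\mathscr I_t=w_t\in\Delta_N$, with readout

$$f(y|q_w,u)=\sum_{i=1}^N w_i f(y|q_i,u).\tag{3}$$

If the anchors are the beliefs at $N$ sampled histories, (3) is the population form of the kernel readout of [1], with each history probed under each action. We take the anchors and the model as given, so that the only issue is recursion.

A non-recursive summary must be judged on more than the next output, since otherwise it may discard information needed later. We use two criteria, each described by a linear map $\Gamma$.

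- **Belief criterion.** Here $\Gamma q=q$, and we set $\kappa=0$.
- **Rollout criterion.** Here $\Gamma q$ is the law of an action–output trajectory started from $q$. Actions are i.i.d. from a fixed law $\nu$, as in the data collection of [1]. The trajectory stops after each step with probability $\kappa\in[0,1)$, so $\kappa=0$ gives the entire future.

The *static error* of a belief $b$ is

$$e(b)=\inf_{v\in\Delta_N}D(\Gamma b\,\|\,\Gamma q_v).\tag{4}$$

No encoder, recurrent or not, can choose weights with a smaller error than $e(b_t)$ under the given criterion.

### B. Projection onto the Mixtures

Let $Q_w=\Gamma q_w$, $Q_i=\Gamma q_i$ and $\bar Q=\frac1N\sum_iQ_i$. Fix versions $g_i\ge0$ of $dQ_i/d\bar Q$ with $\sum_i g_i=N$ everywhere, and put $g_w=\sum_iw_ig_i$. We consider two maps $\Pi$ from a law $R$ to weights.

The *exact projection* with leaking factor $\beta\in(0,1)$ solves a convex program:

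$$\Pi(R)=\arg\max_{w\in\Delta_N}\mathscr L_R(w),\qquad \mathscr L_R(w)=(1-\beta)\int\log g_w\,dR+\frac\beta N\sum_i\log w_i.\tag{5}$$

The *sampled projection* draws $X_1,\dots,X_L$ independently from $R$ and returns

$$\Pi(R)=\frac{\big\langle v\prod_{l=1}^L g_v(X_l)\big\rangle}{\big\langle\prod_{l=1}^L g_v(X_l)\big\rangle},\tag{6}$$

where $\langle\cdot\rangle$ is the uniform average over $v\in\Delta_N$. This is Cover's portfolio rule [11]. To these maps we attach the constants

$$(c,\Lambda)=\Big(\log\frac1{1-\beta},\ \log\frac N\beta\Big)\ \text{ for (5)},\qquad (c,\Lambda)=\Big(\log\frac{L+N}{L+1},\ \log(L+N)\Big)\ \text{ for (6)}.\tag{7}$$

### C. Recursive Updates

Our first recursion alternates Bayes' rule with projection.

> **Algorithm 1** Projected Mixture Embedding
>
> **Input:** anchors, a criterion $\Gamma$, and a projection $\Pi$.
> Set $w_0=\Pi(\Gamma b_0)$.
> **For** $t=0,1,\dots$ **do:** observe $(u_t,y_{t+1})$ and set $w_{t+1}=\Pi\big(\Gamma\,\Psi(q_{w_t},u_t,y_{t+1})\big)$.

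With (5), the update is Lipschitz in $y$, as required in [1, Definition 1], whenever $\Psi$ is Lipschitz in $y$ in total variation (Lemma 1).

The belief criterion charges for features of the state that may never be observed, while the rollout criterion concerns a single policy. The following hypothesis lies between them. Let $\mathscr B$ consist of the laws obtained from $b_0$ or from an anchor by finitely many Bayes updates. If the anchors are beliefs at sampled histories, $\mathscr B$ is just the set of reachable beliefs.

**Assumption 1.** For some $\varepsilon\in(0,1/16]$, there is a measurable map $\phi:\mathscr B\to\Delta_N$ such that

$$D\big(P_b^\pi\,\|\,P^\pi_{q_{\phi(b)}}\big)\le\varepsilon\qquad\text{for all }b\in\mathscr B\text{ and all policies }\pi.\tag{8}$$

For $v\in\Delta_N$, define $\mathrm{Round}(v)$ as follows. Round each number $(1-\varepsilon)v_i+\varepsilon/(2N)$ up to a multiple of $1/\lceil2N/\varepsilon\rceil$. The results sum to at most one, and the deficit is added to the first coordinate.

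> **Algorithm 2** Finite-Memory Embedding under Feedback
>
> **Input:** anchors, $\varepsilon$ and $\phi$.
> Set $w_0=\mathrm{Round}(\phi(b_0))$.
> **For** $t=0,1,\dots$ **do:** observe $(u,y)=(u_t,y_{t+1})$ and set
> $$w_{t+1}=\mathrm{Round}\Big(\sum_{i=1}^N\frac{w_{t,i}\,f(y|q_i,u)}{f(y|q_{w_t},u)}\ \phi\big(\Psi(q_i,u,y)\big)\Big).\tag{9}$$

This embedding takes at most $\lceil2N/\varepsilon\rceil^N$ values, whatever the state, action and output spaces.

## III. Policy Search using Mixture Embeddings

Algorithm 1 defines a fully observed MDP on $\Delta_N$. In state $w$ under action $u$, it draws $y$ from (3), pays the reward contained in $y$, and updates $w$. Let $\hat J(\pi)$ denote the value of $\pi$ in this MDP.

**Theorem 1** (Value Loss)**.** *Run Algorithm 1 with the belief criterion. Suppose $\mathbb E_\pi[e(b_t)]\le\varepsilon$ for all $t$ and $\pi$. If $\hat J(\hat\pi)\ge\sup_\pi\hat J(\pi)-\eta$, then*

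$$J_{opt}-J(\hat\pi)\le\eta+\frac{\sqrt{2(\varepsilon+c)}}{(1-\gamma)^{3/2}}.\tag{10}$$

Theorem 1 applies to any policy search method over $w_t$, with $\eta$ its optimization error. For comparison, the loss in [6, Theorem 2] is of order $\sqrt{\varepsilon/\rho}\,(1-\gamma)^{-2}$ for mixing rate $\rho$. Without mixing, the loss in [6, Theorem 3] is $(1-\gamma)^{-3}$ times an $L_1$ error. Both results place hypotheses on the beliefs produced by the approximate filter. Ours involves only the true beliefs.

## IV. Error Analysis

We begin with the settings in which state-like evolution is free.

**Theorem 2.** *Run Algorithm 1, either with the belief criterion under any policy, or with the rollout criterion under i.i.d. actions from $\nu$. For every POMDP, every set of anchors and every $n\ge1$,*

$$\frac1n\sum_{t<n}\mathbb E[\ell_t]\ \le\ \frac1n\sum_{t<n}\mathbb E[e(b_t)]+c+\kappa\Lambda.\tag{11}$$

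For $\kappa=0$, the overhead $c$ vanishes as $\beta\to0$ in (5), and is at most $(N-1)/(L+1)$ in (6). Rollouts of mean length $1/\kappa$ add $\kappa\Lambda$. The proof rests on the four-point inequality of Csiszár and Tusnády [12], which was devised for alternating minimization. We apply it along the trajectory, with a target that changes at every step.

As an example, let $t$ be uniform on $\{0,\dots,n-1\}$ and let $Z$ be any $N$-valued function of $h_t$. Take $q_i=\mathbb E[b_t|Z=i]$ and the rollout criterion with $\kappa=0$. The right side of (11) is then at most $I(h_t;\text{future}\,|\,Z)+c$. Thus the distortion of any predictive clustering of histories [13] bounds the error of a recursion with one weight per cluster.

**Remark**: *The constant one in (11) is optimal. Let the states be independent fair bits, let $y_{t+1}$ reveal $s_t$ and a noisy copy of $s_{t+1}$, and take a single uniform anchor. Then $\ell_t=e(b_t)$ under both criteria.*

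We next turn to Assumption 1.

**Theorem 3.** *Under Assumption 1, for every policy and every $n\ge1$, Algorithm 2 satisfies*

$$\frac1n\sum_{t<n}\mathbb E[\ell_t]\ \le\ \Big(36\sqrt\varepsilon+\frac5n\Big)\log\frac{2N}\varepsilon.\tag{12}$$

Both the square root and the logarithm are necessary. This remains so for any memory budget that depends only on $N$ and $\varepsilon$.

**Theorem 4.** *Let $0<\varepsilon\le1/16$, let $10^6\varepsilon^{-2}\le N\le e^{26/\sqrt\varepsilon}$, and let $B\ge2$. There exist a finite POMDP, $N$ reachable anchors satisfying Assumption 1, and a policy with the following property. Every recursive embedding with at most $B$ values, even one with an arbitrary time-varying update and readout, satisfies*

$$\liminf_{n\to\infty}\frac1n\sum_{t<n}\mathbb E[\ell_t]\ \ge\ \frac{\sqrt\varepsilon}{324}\log\frac{2N}\varepsilon.\tag{13}$$

The square root is caused by feedback. On the same POMDP, run Algorithm 1 with the rollout criterion, $\kappa=0$ and $\beta=\varepsilon$, and apply Round after each projection. Rounding adds at most $\log\frac1{1-\varepsilon}$ to $c$. The average error under i.i.d. actions is therefore at most $4\varepsilon$, with the memory of Algorithm 2. An error measured under random actions can thus greatly understate the error that every embedding of that size incurs under feedback.

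The proof of Theorem 4 also shows that the error at some histories is of order $\log N$. So no finite-memory guarantee of this kind can be uniform over histories.

## V. An Extremal Example

We describe the POMDP behind Theorem 4. In it, a summary omits one small effect at each step, and a feedback policy aligns the omitted effects.

**Task Description.** A token moves on a tree formed by $m$ legs of length $T$ joined at a root. The vertex at depth $j$ on leg $z\in\mathbb Z_m$ is written $(z,j)$. A *push* $a\in\mathbb Z_m$ moves the token one edge toward the tip $(a,T)$, or leaves it there if it has arrived. This is the update of the Boyer–Moore majority vote [14].

Time is divided into blocks of $T$ steps. The hidden state consists of the position within the block, the token's vertex $\theta$, and a table $\sigma\in\mathbb Z_m^K$. An action $(i,d)\in\{1,\dots,K\}\times\mathbb Z_m$ applies the push $\sigma(i)+d$. A fresh uniform table then replaces $\sigma$ and is displayed.

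After the last push of a block, the system also displays a symbol $X\sim\mu_\theta$ and returns the token to the root. With $U$ the uniform law on $\mathbb Z_m$,

$$\mu_{(z,j)}=p_j\delta_z+(1-p_j)U,\qquad p_j=\tfrac12(j/T)^3.\tag{14}$$

Initially the token is at the root and the table is zero. All rewards are zero.

**Parameter Selection.** We take $T=\lceil26/\sqrt\varepsilon\rceil$, $m=\lfloor N/T^2\rfloor$ and $K=\lceil T\log_2B\rceil$. The history determines the state, so beliefs are point masses. The anchors are the reachable states with zero table. There are at most $mT^2\le N$ of them, and we repeat one to obtain exactly $N$. The summary $\phi$ replaces the current table by zero.

## VI. Conclusion

We determined the cost of state-like evolution for embeddings with a mixture readout. There is no cost when the mixtures approximate beliefs, or futures under random actions. When they approximate observable futures under all policies, the error rises from $\varepsilon$ to order $\sqrt\varepsilon\log(N/\varepsilon)$.

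These are approximation results, and we have not addressed learning the anchors and their likelihoods from data. It also remains open whether error $O(\varepsilon)$ is attainable under Assumption 1 for policies that see only the embedding.

---

SUPPLEMENTARY MATERIAL

## VII. Definitions

Logarithms are natural unless a base is shown. We write $H$ for entropy and $I$ for mutual information.

**Definition 2** (Distances)**.** *For laws with densities $p,q$, put $d_{TV}=\frac12\int|p-q|$ and $d_H=\big(\int(\sqrt p-\sqrt q)^2\big)^{1/2}$.*

The Hellinger distance $d_H$ is a metric. We use the standard bounds $d_{TV}\le d_H\le\sqrt D$ and $d_{TV}\le\sqrt{D/2}$, together with the chain rule and data processing for $D$.

## VIII. Proofs of Main Results

### A. Theorem 2

We first record two properties shared by the projections.

**Lemma 1.** *For either projection, $w=\Pi(R)$ satisfies, for all $i$,*

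$$w_i\ge e^{-\Lambda},\qquad \mathbb E\int\frac{g_i}{g_w}\,dR\le e^{c},\tag{15}$$

*where the expectation is over the samples, if any. For (5), moreover, $\|\Pi(R)-\Pi(R')\|_2\le2(N/\beta)^2d_{TV}(R,R')$.*

*Proof.* Consider (5). The objective is smooth and $(\beta/N)$-strongly concave in the interior of $\Delta_N$, and it tends to $-\infty$ at the boundary. At its unique maximizer, the partial derivatives

$$(1-\beta)\int\frac{g_i}{g_w}\,dR+\frac{\beta}{Nw_i}$$

have a common value. Multiplying by $w_i$ and summing shows that this value is $1$. Both summands are nonnegative, which gives (15).

Let $w'=\Pi(R')$. Since $\nabla\mathscr L_R(w)=\nabla\mathscr L_{R'}(w')=\mathbf 1$, strong concavity gives

$$\frac\beta N\|w-w'\|_2^2\le\big(\nabla\mathscr L_R(w')-\nabla\mathscr L_{R'}(w')\big)\cdot(w-w')=(1-\beta)\int\frac{g_w-g_{w'}}{g_{w'}}\,d(R-R').$$

The Lipschitz bound follows from $g_{w'}\ge\beta$ and $|g_w-g_{w'}|\le N\|w-w'\|_2$.

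Now consider (6). A homogeneous polynomial $F$ of degree $k$ satisfies

$$\int_{\mathbb R_+^N}F(v)\,e^{-\sum_jv_j}\,dv=\frac{(k+N-1)!}{(N-1)!}\langle F\rangle .$$

If $F$ has nonnegative coefficients, integration by parts in $v_i$ shows that the left side does not increase when $F$ is replaced by $\partial_iF$. For $k=L+1$ this yields

$$\langle\partial_iF\rangle\le(L+N)\langle F\rangle.\tag{16}$$

First take $F=v_i\prod_{l\le L}g_v(X_l)$. Then $\partial_iF\ge\prod_{l\le L}g_v(X_l)$, so $w_i\ge1/(L+N)$.

Next draw one more sample $X_{L+1}\sim R$ and take $F=\prod_{l\le L+1}g_v(X_l)$. Let $w^{(l)}$ be (6) computed from all samples except $X_l$. By linearity,

$$g_{w^{(l)}}(X_l)=\frac{\langle F\rangle}{\langle\prod_{j\ne l}g_v(X_j)\rangle},\qquad\text{so}\qquad\sum_{l=1}^{L+1}\frac{g_i(X_l)}{g_{w^{(l)}}(X_l)}=\frac{\langle\partial_iF\rangle}{\langle F\rangle}\le L+N.$$

By exchangeability, each of the $L+1$ terms has expectation $\mathbb E\int (g_i/g_w)\,dR$. ∎

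For mutually singular anchors, (6) is Laplace's rule, and the last step is its usual leave-one-out analysis; see [15]. See [16] for estimation with general mixtures. The next lemma is the four-point inequality of [12], adapted to our projections.

**Lemma 2.** *For all laws $P,R$, the weights $w=\Pi(R)$ satisfy*

$$\mathbb E\,D(P\|Q_w)\le D(P\|R)+\inf_{v\in\Delta_N}D(P\|Q_v)+c.\tag{17}$$

*Proof.* Fix $v$, and assume that $D(P\|R)$ and $D(P\|Q_v)$ are finite. Then $P$ has a density $p$ with respect to $\bar Q$. If $r$ is the density of the absolutely continuous part of $R$, then $dP/dR=p/r$ holds $P$-almost surely. Integrate the identity

$$\log\frac p{g_w}=\log\frac pr+\log\frac p{g_v}+\log\frac{r\,g_v}{p\,g_w}$$

against $P$ and over the samples. By Jensen's inequality and (15), the last term contributes at most $\log\mathbb E\int(g_v/g_w)\,dR\le c$. ∎

Convexity of the readout family is necessary for (17) with $c=0$. Indeed, let $R$ be the midpoint of two members $P_1,P_2$, and let $Q$ be its projection. Averaging $D(P_k\|Q)\le D(P_k\|R)$ over $k=1,2$ gives $D(R\|Q)\le0$, so $R$ is a member.

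*Proof of Theorem 2.* Assume the right side of (11) is finite. Let $R_0=\Gamma b_0$ and $R_{t+1}=\Gamma\Psi(q_{w_t},u_t,y_{t+1})$, so that $w_t=\Pi(R_t)$. Define

$$\Phi_t^-=\mathbb E\,D(\Gamma b_t\|R_t),\qquad \Phi_t=\mathbb E\,D(\Gamma b_t\|Q_{w_t}).$$

Given the history, the internal samples are independent of the hidden state. Hence $b_t$ remains the conditional law of $s_t$ when we also condition on them.

We claim that

$$\mathbb E[\ell_t]+(1-\kappa)\Phi_{t+1}^-\le\Phi_t.\tag{18}$$

For the belief criterion, fix $(b_t,w_t,u_t)$. By data processing, the laws of $(y_{t+1},s_{t+1})$ obtained from $b_t$ and from $q_{w_t}$ have divergence at most $D(b_t\|q_{w_t})$. By the chain rule, that divergence is $\ell_t$ plus the expected divergence between the two Bayes updates. This gives (18).

For the rollout criterion, a trajectory from $q$ consists of a first pair $(u,y)$ followed, with probability $1-\kappa$, by a trajectory from $\Psi(q,u,y)$. The actual action $u_t$ also has law $\nu$, independently of the past. So the chain rule gives (18) with equality.

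Lemma 2, applied conditionally on $(b_t,R_t)$, gives $\Phi_t\le\Phi_t^-+\mathbb E[e(b_t)]+c$. By (15), $Q_{w_t}\ge e^{-\Lambda}Q_v$ for every $v$, so also $\Phi_t\le\mathbb E[e(b_t)]+\Lambda$. Average these bounds with weights $1-\kappa$ and $\kappa$, and use (18):

$$\mathbb E[\ell_t]+(1-\kappa)\Phi_{t+1}^-\le(1-\kappa)\Phi_t^-+\mathbb E[e(b_t)]+c+\kappa\Lambda.$$

Since $\Phi_0^-=0$, all terms are finite by induction. Summing over $t<n$ proves (11). ∎

### B. Theorem 1

Fix a policy. The joint laws of actions, outputs and weights in the POMDP and in the MDP differ only in the conditional law of each output. Their divergence through the output $y_{t+1}$ is therefore $\sum_{k\le t}\mathbb E[\ell_k]$. By Theorem 2, this is at most $(t+1)(\varepsilon+c)$. Pinsker's and Jensen's inequalities give

$$|J(\pi)-\hat J(\pi)|\le\sum_{t\ge0}\gamma^t\sqrt{\frac{(t+1)(\varepsilon+c)}2}\le\frac{\sqrt{(\varepsilon+c)/2}}{(1-\gamma)^{3/2}}.$$

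Applying this to $\hat\pi$ and to an arbitrary competitor proves (10). ∎

### C. Theorem 3

Consider the following auxiliary system with states $1,\dots,N$. In state $i$ under action $u$, it emits $y\sim f(\cdot|q_i,u)$ and draws its next state from $\phi(\Psi(q_i,u,y))$. Let $M_v^\pi$ be its trajectory law from the initial distribution $v$. We compare it with the POMDP by a hybrid argument in the style of [17].

**Lemma 3.** *For $b\in\mathscr B$, any policy $\pi$ and any $T\ge1$, the laws of the first $T$ steps under $P_b^\pi$ and $M^\pi_{\phi(b)}$ are within $T\sqrt\varepsilon$ in total variation.*

*Proof.* Define a trajectory law $G_k$ as follows. Run the auxiliary system from $\phi(b)$ for $k$ steps, reaching a state $i_k$. Then draw a hidden state from $q_{i_k}$ and continue with the POMDP. By (8), $D(P_b^\pi\|G_0)\le\varepsilon$.

The constructions of $G_k$ and $G_{k+1}$ give the same law to $(i_k,h_{k+1})$. Condition on this pair, put $b'=\Psi(q_{i_k},u_k,y_{k+1})\in\mathscr B$, and let $\pi'$ be the continuation of $\pi$. The remaining trajectory has law $P_{b'}^{\pi'}$ under $G_k$ and law $P^{\pi'}_{q_{\phi(b')}}$ under $G_{k+1}$. Hence $D(G_k\|G_{k+1})\le\varepsilon$.

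The triangle inequality now gives $d_H(P_b^\pi,G_{T-1})\le T\sqrt\varepsilon$. Finally, $G_{T-1}$ agrees with $M^\pi_{\phi(b)}$ on the first $T$ steps. ∎

*Proof of Theorem 3.* As in fixed-share analyses [18], we compare the algorithm with a predictor that is restarted from time to time. Here the restarts occur at stopping times. Put

$$T=\Big\lfloor\frac1{4\sqrt\varepsilon}\Big\rfloor\ge\frac1{8\sqrt\varepsilon},\qquad\Lambda=\log\frac{2N}\varepsilon,\qquad c=\log\frac1{1-\varepsilon}.$$

Write $\hat f_t=f(y_{t+1}|q_{w_t},u_t)$ and $\lambda_t=\log\big(f(y_{t+1}|b_t,u_t)/\hat f_t\big)$, so that $\mathbb E[\lambda_t]=\mathbb E[\ell_t]$.

*Step 1: a single output.* Every coordinate of $w_t$ is at least $e^{-\Lambda}$. Therefore

$$\lambda_t\le\Lambda+\xi_t,\qquad \xi_t:=\log^+\frac{f(y_{t+1}|b_t,u_t)}{f(y_{t+1}|q_{\phi(b_t)},u_t)}.\tag{19}$$

For densities $p,q$ we have $\int p\log^+(q/p)\le\int(q-p)^+$, and hence $\int p\log^+(p/q)\le D(p\|q)+d_{TV}(p,q)$. Applying (8) to a policy that starts with $u_t$ gives $\mathbb E[\xi_t]\le\varepsilon+\sqrt{\varepsilon/2}$. In particular $\hat f_t>0$ almost surely, so (9) is well defined.

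*Step 2: a segment.* Treat weights as row vectors, and let $A_t$ be the matrix with entries

$$A_t(i,j)=f(y_{t+1}|q_i,u_t)\,\phi_j\big(\Psi(q_i,u_t,y_{t+1})\big).$$

By (9), $\hat f_t\,w_{t+1}\ge(1-\varepsilon)w_tA_t$ coordinatewise. Iterate this from a time $\tau$, use $w_\tau\ge e^{-\Lambda}\phi(b_\tau)$, and sum the coordinates. We obtain

$$\sum_{t=\tau}^{\tau+k-1}\lambda_t\le\Lambda+kc+\log Z_k,\qquad Z_k:=\frac{\prod_{t=\tau}^{\tau+k-1}f(y_{t+1}|b_t,u_t)}{\phi(b_\tau)A_\tau\cdots A_{\tau+k-1}\mathbf 1}.\tag{20}$$

Partition time into consecutive segments, the first starting at $0$. The segment starting at $\tau$ ends after $k$ steps, where $k$ is the first index with $Z_k>2$ or $k=T$. Apply (20) to all but the last step of each segment, and (19) to the last step. If $S$ segments start before time $n$, this gives

$$\sum_{t<n}\lambda_t\le S(2\Lambda+\log2)+nc+\sum_{t<n}\xi_t.\tag{21}$$

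*Step 3: the number of segments.* Condition on the history at the start $\tau$ of a segment, and let $\pi'$ be the continuation policy. Write $P=P^{\pi'}_{b_\tau}$ and $M=M^{\pi'}_{\phi(b_\tau)}$. The policy factors cancel, so $Z_k$ is the likelihood ratio of $P$ to $M$ on the first $k$ steps.

Let $E$ be the event that the segment is shorter than $T$. Splitting $E$ according to the segment's length gives $M(E)\le P(E)/2$. Lemma 3 gives $P(E)-M(E)\le1/4$. Hence $P(E)\le1/2$.

So each segment has length $T$ with conditional probability at least $1/2$. At most $\lceil n/T\rceil$ segments of that length start before time $n$. It follows that

$$\mathbb E[S]\le2\lceil n/T\rceil\le16n\sqrt\varepsilon+2.$$

Since $\varepsilon\le1/16$, we have $\Lambda\ge5\log2$. Thus $2\Lambda+\log2\le2.2\Lambda$ and $c+\varepsilon+\sqrt{\varepsilon/2}\le0.4\sqrt\varepsilon\,\Lambda$. Taking expectations in (21) proves (12). ∎

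### D. Theorem 4

We use the POMDP of Section V. Its parameters satisfy

$$\frac{676}{T^2}\le\varepsilon,\qquad T\le\frac{27}{\sqrt\varepsilon},\qquad 256\le T^2\le m\le e^T,\qquad \frac{2N}\varepsilon\le mT^4\le m^3.\tag{22}$$

*Step 1: nearby vertices emit similar symbols.* Let $\theta,\theta'$ be at tree distance at most $2$, with depths $j,j'$. We claim that $D(\mu_\theta\|\mu_{\theta'})\le\varepsilon$.

Suppose first that $\theta'$ is the root, or that the two vertices are non-root vertices on different legs. Then $j,j'\le2$. By $\mu_{\theta'}\ge(1-p_{j'})U$ and convexity,

$$D(\mu_\theta\|\mu_{\theta'})\le p_j\log m+2p_{j'}\le\frac4{T^2}+\frac8{T^3}\le\varepsilon.$$

Otherwise they lie on a common leg and $j'\ge1$. Then $|j^3-j'^3|\le26j'^2$. Data processing from Bernoulli laws, followed by the chi-square bound, gives

$$D(\mu_\theta\|\mu_{\theta'})\le\frac{(p_j-p_{j'})^2}{p_{j'}(1-p_{j'})}\le\frac{676\,j'}{T^3}\le\varepsilon.$$

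*Step 2: Assumption 1 holds.* Compare a reachable state with its anchor under any policy. Until the end of the current block, the actions and the new tables have the same law in both systems. Condition on them.

After the first push, the two tokens are at distance at most $2$. All later pushes are the same in both systems. A push maps adjacent vertices to adjacent or equal vertices, so the distance stays at most $2$. By Step 1, the conditional laws of $X$ have divergence at most $\varepsilon$. After the block, both systems are in the same state. The chain rule gives (8).

*Step 3: a policy that hides its pushes.* At the start of each block, draw $z\in\mathbb Z_m$ uniformly. At time $t$, with current table $\sigma_t$, draw $i_t$ uniformly and play $u_t=(i_t,d_t)$, where $d_t=z-\sigma_t(i_t)$. Every push equals $z$, so the block ends with $X\sim\mu_{(z,T)}$. After the first action of the block, $z$ can be read from the history, so this is an admissible policy.

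Fix a block other than the first, starting at time $\tau$. For $t$ in this block, put $W_t=(\mathscr I_\tau,u_\tau,\dots,u_{t-1},\mathscr I_t)$. The table $\sigma_t$ has independent uniform entries. It is also independent of the collection formed by $z$ and the entries of $W_t$ other than $\mathscr I_t$. Hence, as in the one-way lower bound for the index function [19],

$$
\begin{aligned}
I(z;u_t|W_t)&\le\log m-H\big(\sigma_t(i_t)\,|\,W_t,i_t,z\big)\\
&=\frac1K\sum_{i=1}^KI\big(\sigma_t(i);W_t,z\big)\le\frac{I(\sigma_t;W_t,z)}K\le\frac{\log B}K.
\end{aligned}
$$

We have $I(z;W_\tau)=0$. Within the block, $\mathscr I_{t+1}$ is computed from $(W_t,u_t)$, a fresh table and fresh randomness, so $I(z;W_{t+1})=I(z;W_t,u_t)$. At the last step $t$ of the block, therefore,

$$I(z;\mathscr I_t,u_t)\le\frac{T\log B}K\le\log2.$$

*Step 4: the error at the end of a block.* The symbol $X$ is uniform, and it is independent of $(\mathscr I_t,u_t)$ given $z$. Thus $H(X|\mathscr I_t,u_t)\ge\log m-\log2$. By (14), $H(X|z)\le\log2+\frac12\log m$. Restricting (2) to the $X$-component of the output shows that, for any readout,

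$$\mathbb E[\ell_t]\ge H(X|\mathscr I_t,u_t)-H(X|z)\ge\tfrac12\log m-\log4\ge\tfrac14\log m.$$

This error occurs once in every block after the first, and all other errors are nonnegative. By (22), the limit inferior in (13) is at least

$$\frac{\log m}{4T}\ge\frac{\sqrt\varepsilon}{324}\log\frac{2N}\varepsilon.\qquad∎$$
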